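# Sharp worst-case rates for self-adaptive forward-reflected-backward splitting with constant inertia on strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much constant-coefficient inertia can accelerate forward-reflected-backward splitting under the usual nonincreasing self-adaptive step size. The problem is to minimize an $m$-strongly convex sum $f+g$ of convex functions on a Hilbert space, where $\nabla g$ is $L$-Lipschitz. The parameters may depend on a bound $\kappa$ for $L/m$, but not on $L$. With $n$ inertial terms, the best worst-case R-linear factor is
$$1-\Theta\Big(\kappa^{-3/4}\big(\kappa^{1/3}+\min\{n,\sqrt\kappa\}\big)^{1/4}\Big),$$
with absolute constants. The best factor of a recently proposed two-step inertial algorithm is therefore $1-\Theta(\kappa^{-2/3})$. Unlimited memory improves this to $1-\Theta(\kappa^{-5/8})$, which still falls short of Nesterov's rate. Among parameters that give convergence for every condition number, the best exponent is $2/3$ for every $n$. For quadratic $g$, one inertial term attains the exponent $1/2$.

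**Keywords:** Forward-reflected-backward splitting; Multi-step inertia; Self-adaptive step size; Lower bound; Wiener–Hopf factorization

## 1 Introduction

Let $H$ be a real Hilbert space. We study the problem
$$\min_{x\in H}\ F(x):=f(x)+g(x),\tag{1}$$
where $f$ and $g$ are convex and $g$ is smooth. It is the inclusion $0\in Ax+Bx+Cx$ with $A=\partial f$, $B=\nabla g$ and $C=0$.

For maximal monotone $A$ and monotone $L$-Lipschitz $B$, Malitsky and Tam [2] introduced the forward-reflected-backward method
$$x^{k+1}=J_{\gamma A}\big(x^k-2\gamma Bx^k+\gamma Bx^{k-1}\big).$$
It converges weakly for $\gamma<1/(2L)$, and Shehu [3] showed that this range is sharp. When $L$ is unknown, a common replacement for the constant step is
$$\gamma_{k+1}=\min\Big\{\gamma_k,\ \frac{\mu\|x^{k+1}-x^k\|}{\|Bx^{k+1}-Bx^k\|}\Big\},\tag{2}$$
with $\gamma_{k+1}=\gamma_k$ if the denominator vanishes [4]. A variant whose steps may grow is studied in [5].

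The algorithm IFRBA of [1] combines (2) with the extrapolation
$$u^k=x^k+\alpha(x^k-x^{k-1})+\beta(x^{k-1}-x^{k-2}).$$
That paper states weak convergence for small $\alpha\ge0\ge\beta$, and R-linear convergence when $\beta=0$ and $A$ is strongly monotone. On an instance of (1) it reports a speed similar to that of FISTA [6]. This suggests a question. Can a different choice of $\alpha,\beta,\mu$, or more inertial terms as in [7], give the accelerated factor $1-\Theta(\kappa^{-1/2})$?

There is reason to expect so, because the reflection term resembles the gradient correction in Nesterov's method [8]. Malitsky and Mishchenko [9] proposed an accelerated heuristic based on the quotient in (2), without a guarantee. Other adaptive methods are provably accelerated, such as that of Li and Lan [10], whose curvature estimate uses function values.

As for lower bounds, no first-order method improves on $1-O(\kappa^{-1/2})$ [11]. Goujaud, Taylor and Dieuleveut [12] used cycles to prove that the heavy-ball method does not accelerate. Pokutta and Stellato [13] found the exact rate of Nesterov's method using mixtures of spirals. Pasechnyuk-Vilensky and Takáč [14] characterized the rates of stationary linear methods through spectral measures and Zames–Falb multipliers. These three works concern constant steps. We know of no published bound that separates (2) from the accelerated rate for arbitrary inertia.

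**Contributions.** The results concern (1) with $F$ strongly convex, constant inertial coefficients and rule (2). Rates are asymptotic, and the worst case ranges over all Hilbert spaces and starting points.

- We prove matching lower and upper bounds for every number $n$ of inertial terms (Theorems 3.5 and 3.6):

| Number of terms | Order of $1-$ (best factor) |
|---|---|
| $n\le\kappa^{1/3}$ | $\kappa^{-2/3}$ |
| $\kappa^{1/3}\le n\le\kappa^{1/2}$ | $n^{1/4}\kappa^{-3/4}$ |
| $n\ge\kappa^{1/2}$ | $\kappa^{-5/8}$ |

- We show that parameters which beat $\kappa^{-2/3}$ by more than an absolute constant must fail to converge on some worse-conditioned problem.
- We show that the obstruction disappears when $g$ is quadratic, whatever the convex function $f$ (Theorem 4.1).

Building orbits from spectral measures and separating them from multipliers follows [12–14]. Complex-analytic rate bounds on quadratics appear in [15]. We add two ingredients. The first is a small, rapidly varying component of the orbit that rule (2) does not detect. The second is a use of the Wiener–Hopf factorization of random walks [16] to obtain an estimate independent of $n$.

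**Organization.** Section 2 collects two standard lemmas. Section 3 states the algorithm and the main results. Section 4 treats least-squares problems, and Section 5 concludes. The proofs for Sections 3 and 4 are in the Appendix.

## 2 Preliminaries

We write $X\lesssim Y$ or $X=O(Y)$ for bounds with an absolute constant, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The unit circle $\mathbb T$ carries normalized Lebesgue measure unless another measure is named.

The first lemma is a special case of convex interpolation; see [17].

**Lemma 2.1.** *Let $(x^k),(a^k),(b^k)$, $k\in\mathbb Z$, be bounded sequences in $H$, and let $m,L>0$.*

(i) *If $\langle a^k-mx^k,x^k-x^j\rangle\ge0$ for all $j,k$, then some continuous $m$-strongly convex $f$ has $a^k\in\partial f(x^k)$ for all $k$.*

(ii) *If $\langle b^k,x^k-x^j\rangle\ge\|b^k-b^j\|^2/(2L)$ for all $j,k$, then some convex $g$ with $L$-Lipschitz gradient has $\nabla g(x^k)=b^k$ for all $k$.*

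*Proof.* Define
$$f(x)=\tfrac m2\|x\|^2+\sup_j\langle a^j-mx^j,x-x^j\rangle,\qquad \psi(b)=\sup_j\Big\{\langle x^j,b\rangle+\frac{\|b-b^j\|^2}{2L}\Big\}.$$
At $x=x^k$ and $b=b^k$, respectively, the supremum is attained at $j=k$. This proves (i) and gives $x^k\in\partial\psi(b^k)$. Since $\psi$ is $1/L$-strongly convex, its conjugate $g=\psi^*$ proves (ii). ∎

**Lemma 2.2.** *Let $W$ be analytic in the unit disc and real on the real axis, with $\operatorname{Re}W>0$. For $0\le r\le r'<1$ and $|z|<1$:*

(i) $|W(z)|\le\dfrac{4|1-rz|^2}{(1-r^2)(1-|z|^2)}\,W(r)$;

(ii) $W(r)\le2\,\dfrac{1-r}{1-r'}\,W(r')$ *and* $|W'(0)|\le2W(0)$;

(iii) *if $W$ is continuous up to $\mathbb T$ and $\lambda>0$, then $\{z\in\mathbb T:|W(z)|>\lambda\}$ has measure at most $2W(0)/\lambda$.*

*Proof.* Apply the Schwarz–Pick lemma to $(W-W(r))/(W+W(r))$. It gives the derivative bound and $|W(z)|\le\frac{1+\delta}{1-\delta}W(r)$, where $\delta=|z-r|/|1-rz|$. Part (i) follows from $\frac{1+\delta}{1-\delta}\le\frac4{1-\delta^2}$. For the pair $r,r'$ the quotient equals $\frac{(1+r')(1-r)}{(1+r)(1-r')}$, which gives (ii).

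For (iii) we use Kolmogorov's argument. The function $\operatorname{Re}\frac W{W+\lambda}$ is nonnegative, is at least $1/2$ where $|W|\ge\lambda$, and has mean at most $W(0)/\lambda$. ∎

## 3 Main results

**Assumption 3.1.** For a given $\kappa\ge1$:

(i) $f$ is proper, convex and lower semicontinuous;

(ii) $g$ is convex and $\nabla g$ is $L$-Lipschitz, with $L>0$;

(iii) $F$ is $m$-strongly convex with minimizer $x^*$, and $L\le\kappa m$;

(iv) $\gamma_0=\gamma_1\ge1/L$.

**Algorithm 1** (self-adaptive forward-reflected-backward method with $n$ inertial terms)

1. Fix $\alpha_1,\dots,\alpha_n\in\mathbb R$, $\mu>0$ and starting points $x^{1-n},\dots,x^1\in H$.
2. For $k\ge1$, compute
$$u^k=x^k+\sum_{j=1}^n\alpha_j(x^{k+1-j}-x^{k-j}),$$
$$x^{k+1}=\operatorname{prox}_{\gamma_kf}\Big(u^k-\gamma_k\nabla g(x^k)-\gamma_{k-1}\big(\nabla g(x^k)-\nabla g(x^{k-1})\big)\Big),$$
and obtain $\gamma_{k+1}$ from (2) with $B=\nabla g$.

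A *$\kappa$-run* is a sequence generated by Algorithm 1 under Assumption 3.1, in any Hilbert space. For fixed parameters $(\alpha_1,\dots,\alpha_n,\mu)$, the worst-case factor is
$$R(\kappa)=\sup_{\kappa\text{-runs}}\ \limsup_{k\to\infty}\|x^k-x^*\|^{1/k}.$$
We call the parameters *safe* if every $\kappa'$-run converges, for every $\kappa'\ge1$. Put
$$\Psi(\kappa,n)=\kappa^{-3/4}\big(\kappa^{1/3}+\min\{n,\sqrt\kappa\}\big)^{1/4}.$$

**Remark 3.2.** (a) For $n=2$, Algorithm 1 is IFRBA applied to (1), with no restriction on $\alpha,\beta,\mu$.

(b) Condition (iv) excludes slowness caused merely by a small initial step. Multiplying $f,g$ by a positive constant and dividing the steps by it leaves the iterates unchanged. So $R(\kappa)$ is also the worst case for a fixed $\gamma_1$ and an unknown $L\ge1/\gamma_1$.

The lower bound rests on two constraints on the polynomial
$$P(z)=(1-z)\Big(1-\sum_{j=1}^n\alpha_jz^j\Big).$$
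Set $\hat\mu=\min\{\mu,1/2\}$, $t_0=2\hat\mu/\kappa$, $b_0=3000$ and $L_0=72b_0$.

**Lemma 3.3.** *Suppose $\rho:=1-R(\kappa)>0$. Then $P+t_0$ takes no value in $(-\infty,0]$ on the disc $|z|<1+\rho$.*

**Lemma 3.4.** *Suppose $R(\kappa)<1$ and $t_0\le m\le1$. If every $(L_0/m)$-run converges, then*
$$|P(z)+m|\ \ge\ \frac{\hat\mu}{2\sqrt{L_0}}\,|1-z|\sqrt{1-|z|^2}\qquad(|z|<1).\tag{3}$$

These lemmas lead to the lower bound.

**Theorem 3.5.** *For all $\kappa\ge1$, $n\ge1$, real $\alpha_1,\dots,\alpha_n$ and $\mu>0$:*

(i) $1-R(\kappa)\lesssim\Psi(\kappa,n)$;

(ii) *if the parameters are safe, then $1-R(\kappa)\lesssim\kappa^{-2/3}$;*

(iii) *if $\sum_j\alpha_j\le1/2$, then $1-R(\kappa)\le8/\kappa$.*

Bound (i) is attained by a double extrapolation whose second term has a long delay.

**Theorem 3.6.** *Let $1\le n\le\sqrt\kappa$ and*
$$\mu=\frac1{250}\max\Big\{\kappa^{-1/3},\sqrt{n/\kappa}\Big\},\qquad\varepsilon=\frac16\sqrt{\mu/\kappa}.$$
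*Choose the inertial coefficients so that*
$$u^k=x^k+\Big(1-\varepsilon-\frac1{4n}\Big)(x^k-x^{k-1})+\frac1{4n^2}(x^k-x^{k-n}).$$
*Then $R(\kappa)\le1-\varepsilon/1000$. For $n=1$ these parameters are safe.*

If $n>\sqrt\kappa$, one uses only $\lfloor\sqrt\kappa\rfloor$ terms. The two theorems together give the following.

**Corollary 3.7.** *For all $\kappa\ge1$ and $n\ge1$,*
$$1-\inf_{\alpha_1,\dots,\alpha_n,\mu}R(\kappa)\asymp\Psi(\kappa,n),\qquad 1-\inf_{\text{safe }\alpha_1,\dots,\alpha_n,\mu}R(\kappa)\asymp\kappa^{-2/3}.$$

**Remark 3.8.** (a) In all our examples $f$ itself is $m$-strongly convex, so the operators satisfy the hypotheses of [1, Theorem 3.8]. The parameters allowed by [1, Assumption 3.2] have $\alpha+\beta<1/2$, and hence $R(\kappa)\ge1-8/\kappa$. On (1), retuning IFRBA improves $1-R(\kappa)$ to order $\kappa^{-2/3}$ and no further. This order is already attained with $\beta=0$.

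(b) The loss comes from rule (2). With the constant step $1/(4L)$, Case 1 of the proof of Theorem 3.6 applies with $n=1$, $a=1/(4\kappa)$ and $\varepsilon=\sqrt a/6$. It gives the accelerated order $\kappa^{-1/2}$.

## 4 Application to least-squares problems

The extreme learning machine in [1] is trained by minimizing a least-squares loss plus an $\ell_1$ penalty. This objective is strongly convex when the hidden-layer matrix has full column rank. For such problems, a retuned IFRBA attains the accelerated rate.

**Theorem 4.1.** *Let $n=1$, $\mu=1/8$ and $\alpha_1=1-1/(2\sqrt\kappa)$. There is an absolute constant $c>0$ such that every $\kappa$-run with $\nabla g$ affine satisfies*
$$\limsup_k\|x^k-x^*\|^{1/k}\le1-c\,\kappa^{-1/2}.$$

By Theorem 3.5, this guarantee does not extend to general smooth $g$. Least-squares experiments therefore do not reveal the worst-case cost of rule (2).

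## 5 Conclusion

For strongly convex composite minimization, we have found the optimal asymptotic rate of forward-reflected-backward splitting with rule (2) and constant inertia, up to absolute constants. The exponent is $2/3$ for short memory and $5/8$ for unlimited memory. The constants have not been optimized. Our nonconvergent examples are infinite-dimensional and use prescribed starting points. Time-varying inertia, restarts and step sizes that may increase are not covered.

## Appendix

### Proof of Lemma 3.3

Discard trailing zero coefficients, so that $\alpha_n\ne0$ or $n=0$. Fix $\lambda\ge t_0$. On $\mathbb R^2$ take
$$f(x,\xi)=\tfrac\lambda2x^2+\iota_{\{0\}}(\xi),\qquad g(x,\xi)=\hat\mu\xi^2,\qquad\gamma_0=\gamma_1=1/(2\hat\mu).$$
Assumption 3.1 holds with $L=2\hat\mu$ and $m=\lambda$.

The $x$-coordinate obeys $(1+\gamma_k\lambda)x^{k+1}=u^k$, and $\xi^k=0$ for $k\ge2$. If the iterates $x^1$ and $x^2$ differ, choose $\xi^1=|x^2-x^1|/\sqrt3$. Then (2) gives $\gamma_2=\min\{\gamma_1,\mu/\hat\mu\}=1$, and $\gamma_k=1$ afterwards. For $k\ge2$ we thus have a linear recurrence whose characteristic roots are the reciprocals of the zeros of $P+\lambda$.

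The map $(x^{1-n},\dots,x^1)\mapsto(x^{2-n},\dots,x^2)$ is a linear bijection. Suppose $P+\lambda$ has a zero with $|z|<1+\rho$, so that $1/|z|>1-\rho$. Then the initial data for which the recurrence has $\limsup|x^k|^{1/k}\le1-\rho$ form a proper subspace. So do the data with $x^2=x^1$, since nonzero constant data are not among them. Data outside both subspaces contradict $R(\kappa)=1-\rho$. ∎

### Proof of Lemma 3.4

By Lemma 3.3, $\sqrt{P+m}$ is analytic with positive real part near the closed unit disc. Its value at $0$ is at most $\sqrt2$. By Lemma 2.2(iii), the complement in $\mathbb T$ of
$$\Omega=\{z\in\mathbb T:|P(z)+m|\le b_0\}$$
has measure less than $1/18$. Hence, for every integer $l\ne0$,
$$\int_\Omega\operatorname{Re}\big[(1-2\bar z)(1-\bar z^l)\big]\ge\tfrac12,\qquad\int_\Omega\operatorname{Re}\big[(2-z)^2(1-\bar z^l)\big]\ge2.\tag{4}$$
Indeed, the integrals over $\mathbb T$ are at least $1$ and $3$, and the integrands are bounded by $6$ and $18$.

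For $l\in(\mathbb Z\setminus\{0\})\cup\{\infty\}$, with the convention $\bar z^\infty=0$, define on $\mathbb T$
$$h_l(z)=\operatorname{Re}\big[(P(z)+m)(1-\bar z^l)\big]-\frac{\hat\mu^2}{L_0}|1-z|^2.$$

**CLAIM A:** No probability measure $\nu$ on $\mathbb T$ has $\int h_l\,d\nu\le0$ for all $l$.

*Proof.* Suppose $\nu$ does. Since $h_\infty(1)=m>0$, it is not concentrated at $1$. Thus $\Sigma:=\int|1-z|^2d\nu>0$. Put $\tau=\hat\mu\sqrt\Sigma/(12b_0)$. In the complex space $L^2(\nu)\times L^2(\Omega)$, viewed as a real Hilbert space, define
$$x^k=(1,\ \tau)\,z^{-k},\qquad b^k=\big(0,\ 2b_0\tau(1-2\bar z)\big)z^{-k},$$
$$a^k=\big(-P,\ \tau[2b_0(2-z)^2-P]\big)z^{-k}.$$
We have $x^{k+1}-u^k=Px^{k+1}$ and $2b^k-b^{k-1}=z(2-z)b^{k+1}$. Since $z(1-2\bar z)=-(2-z)$, it follows that
$$x^{k+1}+a^{k+1}=u^k-2b^k+b^{k-1}.\tag{5}$$

For $l\ne0$ we have $x^{k-l}=z^lx^k$ and $\|b^k-b^{k-l}\|\le12b_0\tau$. By (4) and the assumption on $\nu$,
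$$\langle b^k,x^k-x^{k-l}\rangle\ge b_0\tau^2\ge\frac{\|b^k-b^{k-l}\|^2}{2L_0},$$
$$\langle a^k-mx^k,x^k-x^{k-l}\rangle\ge-\frac{\hat\mu^2\Sigma}{L_0}+\tau^2(4b_0-2b_0)=0.$$
Lemma 2.1 provides an $m$-strongly convex $f$ and a convex $L_0$-smooth $g$ with $a^k\in\partial f(x^k)$ and $b^k=\nabla g(x^k)$. Moreover,
$$\|b^{k+1}-b^k\|\le\hat\mu\sqrt\Sigma\le\mu\|x^{k+1}-x^k\|,$$
so rule (2), started at $\gamma_0=\gamma_1=1$, keeps $\gamma_k=1$. By (5), $(x^k)$ is an $(L_0/m)$-run. It does not converge, since $\|x^{k+1}-x^k\|^2\ge\Sigma$. This contradiction proves the claim.

**CLAIM B:** $\|(1-z)/(P+m)\|_{L^2(\mathbb T)}\le2\sqrt{L_0}/\hat\mu$.

*Proof.* The convex hull of the $h_l$ meets the open cone of strictly positive continuous functions. Otherwise the Hahn–Banach and Riesz theorems would give a measure excluded by Claim A. So there is a finite sum $M(z)=1-\sum_lp_lz^l$, with $p_l\ge0$, such that
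$$\operatorname{Re}\big[\overline{(P+m)}\,M\big]>\frac{\hat\mu^2}{L_0}|1-z|^2\quad\text{on }\mathbb T.\tag{6}$$
Taking $z=1$ gives $\sum_lp_l<1$. Expanding the logarithm, we obtain $\log M=-\sum_{l\in\mathbb Z}c_lz^l$ with $c_l\ge0$ summable. Set
$$M_+(z)=\exp\Big(-\sum_{l\ge0}c_lz^l\Big),\qquad M_-(z)=\exp\Big(-\sum_{l\ge1}c_{-l}z^l\Big).$$
Both functions are analytic in the disc, and continuous and zero-free on its closure. On $\mathbb T$ we have $M=M_+\overline{M_-}$.

The Taylor coefficients of $1/M_+$ are nonnegative. Hence the negative-index Fourier coefficients of $\overline{M_-}=M/M_+$ are nonpositive. Thus $M_-=1-\sum_{l\ge1}q_lz^l$ with $q_l\ge0$. Since $M_-(1)>0$, we get $|M_-|\le2$.

Divide (6) by $|M_-|^2|P+m|^2$ and integrate. The mean value property gives
$$1\ge\frac{e^{-c_0}}{1+m}=\int_{\mathbb T}\operatorname{Re}\frac{M_+}{M_-(P+m)}\ge\frac{\hat\mu^2}{4L_0}\int_{\mathbb T}\Big|\frac{1-z}{P+m}\Big|^2.$$
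This proves the claim.

Finally, a function $h$ analytic near the closed disc satisfies $|h(z)|\le\|h\|_{L^2(\mathbb T)}/\sqrt{1-|z|^2}$. Together with Claim B, this is (3). ∎

### Proof of Theorem 3.5

We may assume $\rho=1-R(\kappa)>0$. Put
$$W=\sqrt{P+t_0},\qquad\varphi(t)=P(1-t)+t_0,$$
$$\Lambda=\frac{t_0}{\rho^2}=\frac{2\hat\mu}{\kappa\rho^2},\qquad\varepsilon=1-\sum_j\alpha_j=-P'(1).$$
By Lemma 3.3, Lemma 2.2(ii) applies to $W((1+\rho)z)$. It gives
$$\varphi(t')\le4\Big(\frac{t'+\rho}{t+\rho}\Big)^2\varphi(t)\qquad(0\le t\le t'\le1).$$
Since $\varphi(0)=t_0$ and $\varphi(1)\ge1$, we obtain
$$\frac{\varphi(t')}{t'^2}\le\frac{4\varphi(t)}{t^2}\ \ (0<t\le t'\le1),\qquad\varphi(t)\le16\Lambda t^2\ \ (\rho\le t\le1),\qquad\Lambda\ge\frac1{16}.\tag{7}$$
The derivative bound for $W(1+\rho z)$ gives
$$|\varepsilon|\le4t_0/\rho=4\Lambda\rho.\tag{8}$$

Part (iii) follows from (8) and $t_0\le1/\kappa$.

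For (ii), apply (3) with $m=t_0$ and $z=1-\rho$. This gives $\hat\mu\rho^{3/2}\lesssim\varphi(\rho)\le32\hat\mu/\kappa$, as required.

For (i), we may assume that $\kappa$ exceeds a large absolute constant and that $\rho\ge\kappa^{-2/3}$. Every $\kappa$-run converges, so (3) holds for all $m\in[L_0/\kappa,1]$.

**CLAIM A:** $\Lambda\rho^8\lesssim\kappa^{-5}$. In particular, $\rho\lesssim\kappa^{-5/8}$.

*Proof.* Let $t=\rho/\sqrt{\hat\mu}$. Then $t\ge\rho$ and $t^2=2/(\kappa\Lambda)\le1$, so (7) gives $\varphi(t)\le32/\kappa$. Inequality (3) with $m=L_0/\kappa$ and $z=1-t$ yields $\hat\mu t^{3/2}\lesssim1/\kappa$. Equivalently, $\hat\mu\rho^6\lesssim\kappa^{-4}$. Substituting $\hat\mu=\kappa\Lambda\rho^2/2$ proves the claim.

Claim A settles (i) for $n\ge\delta\sqrt\kappa$, where $\delta>0$ is a small absolute constant chosen below. Adding zero coefficients if necessary, we now assume $4\le n\le\delta\sqrt\kappa$. Then $n\rho\lesssim\kappa^{-1/8}$ is small. By (7), the number $N:=n^2\varphi(1/n)$ satisfies $1/4\le N\le16\Lambda$.

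**CLAIM B:** There is a real $q=O(N)$ such that, for complex $s$ with $|s|\le1/(2n)$,
$$P(1-s)=\varepsilon s+qs^2+O(Nn|s|^3).\tag{9}$$

*Proof.* Let $r=1-1/n$. For $|\zeta|=1$, Lemma 2.2(i) and $|1-r^2\zeta|=|\zeta-r^2|$ give
$$\left|\frac{P(r\zeta)+t_0}{\zeta^{n+1}(\zeta-r^2)^4}\right|\le16n^2N.$$
Since $\deg P\le n+1$, the maximum principle extends this bound to $|\zeta|\ge1$.

If $z=r\zeta$ and $|1-z|\le1/n$, then $1\le|\zeta|\le\frac{n+1}{n-1}$ and $|\zeta-r^2|\lesssim1/n$. Therefore $|P(z)+t_0|\lesssim N/n^2$ on this disc. Cauchy's estimates prove the claim.

**CLAIM C:** Either $\rho^4\lesssim n\kappa^{-3}$, or both $q\ge3N/20$ and $|\varepsilon|n\le N/50$.

*Proof.* Take $t=\theta/n$, where $\theta\in(0,1/2]$ is an absolute constant so small that the remainder in (9) at $s=t$ is at most $Nt^2/20$. For large $\kappa$ we have $t\ge\rho$. By (7), $\varphi(t)\ge Nt^2/4$. Using (8), we get
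$$q\ge\frac N5-\frac{t_0}{t^2}-\frac{|\varepsilon|}t\ge\frac N5-\frac{5\Lambda\rho n}\theta.$$
If $\Lambda\rho n\le\theta N/100$, the second alternative follows from this and (8). Otherwise $\Lambda\gtrsim1/(\rho n)$, and Claim A gives $\rho^7\lesssim n\kappa^{-5}$. Dividing by $\rho^3\ge\kappa^{-2}$ gives the first alternative.

The first alternative implies (i), so assume the second.

**CLAIM D:** $\kappa^2\rho^4\lesssim n/\kappa+\rho$.

*Proof.* Put
$$\omega=\Big(\frac{40L_0}\kappa+\frac\rho n\Big)^{1/2},\qquad s=n\omega^2+i\omega,\qquad z=1-s.$$
We have $(n\omega)^2\le40L_0\delta^2+n\rho$. So $n\omega$ is as small as we wish once $\delta$ is small and $\kappa$ is large. Then $|1-z|\ge\omega$ and
$$1-|z|^2=2n\omega^2-n^2\omega^4-\omega^2\ge n\omega^2.$$
By (9) and Claim C,
$$m:=-\operatorname{Re}P(z)\ge\Big(\frac3{20}-\frac1{50}-O(n\omega)\Big)N\omega^2\ge\frac{N\omega^2}{10}\ge\frac{L_0}\kappa.$$
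Also $m\lesssim\Lambda\omega^2\le\omega^2/(\kappa\rho^2)\lesssim\kappa^{-1/3}$, so $m\le1$ and (3) applies.

For this $m$, the number $P(z)+m$ is purely imaginary. By (3), (8), (9) and $\rho\le n\omega^2$,
$$\hat\mu\sqrt n\,\omega^2\lesssim|\operatorname{Im}P(z)|\lesssim|\varepsilon|\omega+Nn\omega^3\lesssim\Lambda n\omega^3.$$
Hence $\kappa\rho^2=2\hat\mu/\Lambda\lesssim\sqrt n\,\omega$. Squaring proves the claim.

Claim D gives $\rho\lesssim\max\{n^{1/4}\kappa^{-3/4},\kappa^{-2/3}\}$, which proves (i). ∎

### Proof of Theorem 3.6

Put $\eta=1/(4n)$ and $\alpha=1-\varepsilon-\eta$. Then $\varepsilon\le\eta$ and $1/2\le\alpha<1$. Write
$$d_k=x^k-x^{k-1},\qquad y_k=x^k-x^*,\qquad\Delta_k=F(x^k)-F(x^*),$$
$$e_k=\gamma_{k-1}\big(\nabla g(x^k)-\nabla g(x^{k-1})\big),\qquad p_k=\alpha d_k-e_k.$$
With all sums over $0\le j<n$, define
$$\pi_k=\sum\Big(1-\frac jn\Big)d_{k-j},\quad S_k=\sum\Big(1-\frac jn\Big)\|d_{k-j}\|^2,\quad\sigma_{k+1}=d_{k+1}-\frac1n\sum d_{k-j}.$$
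At step $k$, abbreviate
$$D=\|d_{k+1}\|^2,\qquad V=\frac1n\sum\|d_{k+1}-d_{k-j}\|^2,\qquad Y=\gamma_{k+1}\Delta_{k+1}.$$
Direct expansion and convexity of the squared norm give
$$\pi_{k+1}-\pi_k=\sigma_{k+1},\qquad2\langle\sigma_{k+1},d_{k+1}\rangle=S_{k+1}-S_k+V,\qquad\|\sigma_{k+1}\|^2\le V.\tag{10}$$
The proximal step provides $w_{k+1}\in\partial F(x^{k+1})$ with
$$\gamma_kw_{k+1}=p_k-p_{k+1}-\varepsilon d_{k+1}-\eta\sigma_{k+1}.\tag{11}$$

The steps decrease to some $\gamma\ge\mu/L$, and (2) gives $\|e_k\|\le\mu(\gamma_{k-1}/\gamma_k)\|d_k\|$. From now on $k$ is large enough that $\gamma_k\le2\gamma$ and $\|e_k\|^2\le2\mu^2\|d_k\|^2$. In particular $\|e_k\|\le\|d_k\|/4$, so $\|d_k\|/4\le\|p_k\|\le2\|d_k\|$.

**CLAIM A:** The energy $E_k=2\gamma_k\Delta_k+\|p_k\|^2/\alpha+\eta S_k$ satisfies
$$E_{k+1}-E_k\le-2\varepsilon D-\eta V+\Big(\frac1\alpha-\frac1{\gamma_kL}\Big)\|e_{k+1}\|^2,\qquad E_{k+1}\le9(Y+D+V).\tag{12}$$

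*Proof.* Convexity of $f$, together with convexity and smoothness of $g$, gives
$$2\gamma_k(\Delta_{k+1}-\Delta_k)\le2\langle\gamma_kw_{k+1},d_{k+1}\rangle-\frac{\|e_{k+1}\|^2}{\gamma_kL}.$$
Since $\alpha d_{k+1}=p_{k+1}+e_{k+1}$,
$$2\alpha\langle p_k-p_{k+1},d_{k+1}\rangle=\|p_k\|^2-\|p_{k+1}\|^2+\|e_{k+1}\|^2-\|\alpha d_{k+1}-p_k\|^2.$$
The first inequality in (12) now follows from (10), (11) and $\gamma_{k+1}\le\gamma_k$. The second follows from $\|p_{k+1}\|^2/\alpha\le8D$ and $S_{k+1}\le D+2n(D+V)$.

**CLAIM B:** Let $2\varepsilon^2\le a\le\min\{1,\gamma m\}$, and set
$$I_k=\langle p_k+\eta\pi_k,y_k\rangle+\|d_k\|^2,\qquad J_k=-\frac4n\langle\pi_k,y_k\rangle.$$
Then $|I_k|\le18E_k/\sqrt a$ and $|J_k|\le8E_k/\sqrt a$. Moreover,
$$I_{k+1}-I_k\le-\frac Y2+3D+V,\qquad J_{k+1}-J_k\le-D+\frac Y{24}+\Big(2+\frac{192}{n^2a}\Big)V.\tag{13}$$

*Proof.* Strong convexity gives $a\|y_k\|^2\le2\gamma_k\Delta_k\le E_k$. Also $\|p_k\|^2\le E_k$, $\|d_k\|^2\le16E_k$ and $\|\pi_k/n\|^2\le S_k/n\le4E_k$. These imply the bounds on $|I_k|$ and $|J_k|$.

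Next, $Y\le\langle\gamma_kw_{k+1},y_{k+1}\rangle$. By (10) and (11), this reads
$$I_{k+1}-I_k\le-Y+D-\|d_k\|^2+\langle p_k+\eta\pi_k,d_{k+1}\rangle-\varepsilon\langle d_{k+1},y_{k+1}\rangle.$$
The first inequality in (13) follows from
$$\langle p_k,d_{k+1}\rangle\le\|d_k\|^2+D,\qquad\eta\|\pi_k\|\le\tfrac14(\sqrt D+\sqrt V),\qquad\varepsilon|\langle d_{k+1},y_{k+1}\rangle|\le\tfrac12(D+Y).$$

For the second, note that $2\langle d_{k-j},d_{k+1}\rangle\ge D-\|d_{k+1}-d_{k-j}\|^2$. Summing with the weights $1-j/n$ gives $\langle\pi_k,d_{k+1}\rangle\ge nD/4-nV/2$. Therefore
$$J_{k+1}-J_k=-\frac4n\big(\langle\pi_k,d_{k+1}\rangle+\langle\sigma_{k+1},y_{k+1}\rangle\big)\le-D+2V+\frac4n\sqrt{\frac{2VY}a}.$$
Young's inequality finishes the proof.

**CLAIM C:** There is a sequence $\mathcal L_k$ such that, for large $k$,
$$\tfrac12E_k\le\mathcal L_k\le\tfrac32E_k,\qquad\mathcal L_{k+1}-\mathcal L_k\le-\frac\varepsilon{24}(Y+D+V).$$

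*Proof. Case 1: $\gamma L\le1/4$ or $4\mu^2\le\varepsilon$.* The term containing $e_{k+1}$ in (12) is always at most $4\mu^2D$, and it is nonpositive if $\gamma L\le1/4$. Hence
$$E_{k+1}-E_k\le-\varepsilon D-\eta V.\tag{14}$$
Take $a=\mu/\kappa=36\varepsilon^2$ and $\mathcal L_k=E_k+\frac\varepsilon6I_k$. Both assertions follow from Claim B, (14) and $\varepsilon\le\eta$.

*Case 2: $\gamma L>1/4$ and $4\mu^2>\varepsilon$.* The value $\mu=\kappa^{-1/3}/250$ satisfies $4\mu^2\le\varepsilon$, so here $\mu^2=n/(62500\kappa)$. Take $a=1/(4\kappa)$ and $\mathcal L_k=E_k+\mu^2(I_k+8J_k)$. Then $|\mathcal L_k-E_k|\le164\mu^2\sqrt\kappa\,E_k\le E_k/2$. By (12) and (13),
$$\mathcal L_{k+1}-\mathcal L_k\le-\mu^2D-\frac{\mu^2}6Y-\Big[\eta-\mu^2\Big(17+\frac{6144\kappa}{n^2}\Big)\Big]V.$$
Since $n^2\le\kappa$, the bracket is at least $\eta/2$. As $\mu^2>\varepsilon/4$, the claim follows.

Claim C and (12) give $(1+\varepsilon/324)\mathcal L_{k+1}\le\mathcal L_k$. Since $a\|y_k\|^2\le2\mathcal L_k$, we conclude that
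$$R(\kappa)\le(1+\varepsilon/324)^{-1/2}\le1-\varepsilon/1000.$$

For $n=1$ we have $4\mu^2\le\varepsilon$, so (14) holds whatever the condition number. It gives $d_k\to0$, and (11) then gives $w_k\to0$. Strong convexity yields $\|y_k\|\le\|w_k\|/m\to0$. Thus the parameters are safe. ∎

### Proof of Theorem 4.1

Put $\varepsilon=1/(2\sqrt\kappa)$ and $\alpha=1-\varepsilon$, and define $d_k,y_k,\Delta_k,e_k,p_k$ as above. Then (11) holds with $\eta=0$. For large $k$ we have $\|e_k\|\le\|d_k\|/7$.

The Hessian of $g$ is constant and self-adjoint, so
$$\langle p_k,d_{k+1}\rangle-\langle p_{k+1},d_k\rangle=\Big(\frac{\gamma_k}{\gamma_{k-1}}-1\Big)\langle e_k,d_{k+1}\rangle=:r_k.$$
Apply the subgradient inequality at $x^{k+1}$, first against $x^{k-1}$ and then against $x^*$:
$$\gamma_k(\Delta_{k+1}-\Delta_{k-1})\le\langle p_k,d_k\rangle-\langle p_{k+1},d_{k+1}\rangle-\varepsilon\langle d_{k+1},d_{k+1}+d_k\rangle+r_k,$$
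$$\gamma_k\Delta_{k+1}\le\langle p_k,y_k\rangle-\langle p_{k+1},y_{k+1}\rangle+\langle p_k,d_{k+1}\rangle+\frac\varepsilon2\big(\|y_k\|^2-\|y_{k+1}\|^2\big).$$
Add these with weights $\alpha$ and $\varepsilon$. The terms in $\langle d_k,d_{k+1}\rangle$ cancel. Since $\gamma_k/\gamma_{k-1}\to1$, the remaining error satisfies
$$\alpha r_k-\varepsilon\langle e_k,d_{k+1}\rangle\le\frac\varepsilon{12}\big(\|d_k\|^2+\|d_{k+1}\|^2\big)$$
for large $k$. Define
$$U_k=\alpha\gamma_k(\Delta_k+\Delta_{k-1})+\tfrac12\|p_k+\varepsilon y_k\|^2+\tfrac12\big(\alpha^2\|d_k\|^2-\|e_k\|^2\big)+\tfrac\varepsilon{12}\|d_k\|^2.$$
Each of the four terms is nonnegative. Using $2\alpha\langle p_k,d_k\rangle-\|p_k\|^2=\alpha^2\|d_k\|^2-\|e_k\|^2$, we obtain
$$U_{k+1}+\varepsilon\gamma_k\Delta_{k+1}+\frac\varepsilon3\|d_{k+1}\|^2\le U_k.\tag{15}$$

Since $\gamma_km\ge1/(8\kappa)$, we have $\varepsilon^2\|y_{k+1}\|^2\le4\gamma_k\Delta_{k+1}$. Hence
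$$U_{k+1}\lesssim\gamma_k(\Delta_{k+1}+\Delta_k)+\|d_{k+1}\|^2.$$
Adding (15) at two consecutive indices gives $(1+c'\varepsilon)U_{k+1}\le U_{k-1}$ for an absolute constant $c'>0$. As $\|y_k\|^2\lesssim\kappa U_k$, the theorem follows. ∎
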